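# Private DNA Sequencing: A Short Proof of the Geometric Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A person can conceal a genetic marker from a sequencing laboratory by pooling her DNA with that of $K$ others. In the model of Mazooji, Dong and Shomorony, the $K+1$ markers are independent $\mathrm{Ber}(p)$ variables with $p\le 0.5$, and the laboratory learns the exact value of a positively weighted sum of them. Their main theorem states that, for any such weights, the sum reveals at least as much mutual information as adding geometric noise of parameter $(1-p)^K$ to the marker. Their proof uses a convex relaxation, KKT conditions and perturbation analysis. We prove the full theorem with one application of the data processing inequality: the laboratory can simulate the geometric channel just by checking whether its observation is zero. For $p>0$, the same viewpoint gives a strictly larger closed-form lower bound, which is attained at $p=0.5$.

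## I. Introduction

A laboratory that sequences a person's DNA also learns her genetic predispositions. Gholami, Maddah-Ali and Motahari [2], [3] suggested limiting this exposure by pooling several samples before they are submitted. If Alice knows the genotypes of the other people in her pool, she can subtract them from the result. The laboratory does not know them, and has to treat them as noise.

Mazooji, Dong and Shomorony [1] asked how much privacy Alice can gain by tuning the proportions in the pool. They consider one site of the genome, where Alice has allele $X$ and the $K$ other people have alleles $Z_1,\dots,Z_K$. These are independent $\mathrm{Ber}(p)$ variables with $p\in[0,0.5]$. Alice chooses positive weights $\alpha_0,\dots,\alpha_K$, and the laboratory sees

$$Y=\alpha_0X+\sum_{i=1}^K\alpha_iZ_i. \tag{1}$$

The main theorem of [1] says that every such choice satisfies

$$I(X;Y)\ \ge\ I(X;X+G), \tag{2}$$

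where $G$ is independent of $X$ and geometric on $\{0,1,2,\dots\}$ with parameter $(1-p)^K$. There, $G$ is found by analyzing a convex program in infinitely many variables.

We show that no optimization is needed. Let the laboratory draw $G$ itself, and write down $0$ if $Y=0$ and $1+G$ otherwise. Jointly with $X$, the number it writes down is distributed exactly as $X+G$. Processing $Y$ cannot create information about $X$, so (2) follows.

The complete proof is in Section V. The remaining results are by-products that the proof does not use. Section VI evaluates and sharpens the bound, and the Appendix gives a short proof of the other theorem of [1], on optimal weights for small $p$ and for $p=0.5$.

## II. Problem Setting and Preliminaries

Let $K\ge1$ be an integer, let $p\in[0,0.5]$, and let $X,Z_1,\dots,Z_K$ be independent $\mathrm{Ber}(p)$ variables. For $\alpha=(\alpha_0,\dots,\alpha_K)$, put $Z_\alpha=\sum_{i=1}^K\alpha_iZ_i$, so that $Y=\alpha_0X+Z_\alpha$. The quantity of interest is

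$$\inf_{\alpha\in\mathbb R^{K+1}:\ \alpha>0} I(X;\alpha_0X+Z_\alpha). \tag{3}$$

Multiplying $\alpha$ by a positive constant only relabels the values of $Y$, so the weights need not be normalized.

Two choices of weights are singled out in [1]: the *uniform* scheme $(1,1,\dots,1)$ and the *binary* scheme $(1,1,2,4,\dots,2^{K-1})$. Each solves (3) at one end of the range of $p$.

**Theorem 1** ([1, Theorem 1]). *For each $K\ge1$ there is a $p^*>0$, depending on $K$, such that the uniform scheme attains (3) whenever $p<p^*$. At $p=0.5$, the binary scheme attains (3).*

We prove the two assertions as Lemmas 5 and 6 in the Appendix.

Our only tool for the main theorem is the data processing inequality [4, Theorem 2.8.1], in the following form. If $G$ is independent of $(X,Y)$ and $V$ is a function of $(Y,G)$, then

$$I(X;V)\le I(X;Y). \tag{4}$$

Indeed, conditioning does not increase entropy, so $H(X\mid V)\ge H(X\mid Y,G)=H(X\mid Y)$.

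**Notation:** We set $\beta=(1-p)^K$. Logarithms are in base 2, and $H(t)$ is the binary entropy of a number $t\in[0,1]$. The inequality $\alpha>0$ is entrywise. We write $G\sim\mathrm{Geom}(\beta)$ if $\Pr(G=i)=\beta(1-\beta)^i$ for $i=0,1,2,\dots$. By convention, $0^0=1$ and $0\log0=0$.

## III. Main Results

Our main contribution is a new proof of the following statement.

**Theorem 2** ([1, Theorem 2]). *Let $K\ge1$ and $p\in[0,0.5]$, and let $G\sim\mathrm{Geom}((1-p)^K)$ be independent of $X$. Then*

$$\inf_{\alpha\in\mathbb R^{K+1}:\ \alpha>0} I(X;\alpha_0X+Z_\alpha)\ \ge\ I(X;X+G). \tag{5}$$

The proof also shows what the right-hand side measures. No choice of positive weights hides whether *somebody* in the pool carries the minor allele, and the bound is exactly the information in that one bit.

**Corollary 3.** *In the setting of Theorem 2, suppose $p>0$. Let $B=\max(X,Z_1,\dots,Z_K)$ and $r=1-(1-p)^{K+1}$. Then*

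$$I(X;X+G)=I(X;B)=H(p)-r\,H(p/r). \tag{6}$$

Since $r-p=(1-p)(1-\beta)$, expanding $H(p/r)$ recovers the closed form given in [1].

The laboratory can also always tell whether *everybody* carries the minor allele. Taking this into account improves the bound.

**Proposition 4.** *In the setting of Theorem 2, suppose $p>0$, and let $s=1-(1-p)^{K+1}-p^{K+1}$. Then, for every $\alpha>0$,*

$$I(X;\alpha_0X+Z_\alpha)\ \ge\ H(p)-s\,H\!\left(\frac{p-p^{K+1}}{s}\right)\ >\ I(X;X+G). \tag{7}$$

At $p=0.5$ the middle expression equals $2^{-K}$, and the binary scheme attains it (Lemma 6).

## IV. Connection to Prior Work

The model, Theorems 1 and 2, and the closed form of the geometric bound are due to Mazooji, Dong and Shomorony [1]. Theirs is the only earlier proof of Theorem 2 that we know of. It relaxes (3) to all nonnegative discrete noises with mass $\beta$ at zero, and reduces to integer-valued noise. It then truncates the support, perturbs the constraints, and solves the KKT conditions of the perturbed program. A sensitivity inequality and two limits undo the perturbation and the truncation.

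We take from [1] the insight that the mass at zero is the only feature of the nonnegative noise one needs to keep. Two auxiliary bounds in that paper are the closest precedents for our argument. The appendix "Simple Lower Bound on Mutual Information" of its extended version uses the fact that $Y=0$ forces $X=0$, and discards the contribution of all other outputs. This gives a weaker bound than (5). Corollary 3 shows that merging those outputs into one symbol gives (5) exactly. Similarly, [1, Lemma 5] uses the smallest and largest values of $Y$ to obtain the bound $H(p)-s$. Proposition 4 refines it by merging the intermediate values.

Comparing two channels by simulating one from the other is a classical method of Blackwell [5], which Kairouz, Oh and Viswanath [6] applied to differential privacy. Our simulation rests on the memorylessness of the geometric distribution. The channel from $X$ to $B$ is also familiar. It is a Z-channel, known in survey design as Mangat's randomized response [7]. Both this mechanism and one-sided geometric noise appear in work on asymmetric differential privacy [8]. In group testing, the information between one input and the outcome of a pooled test governs the separate decoding of items [9]. What we add is the observation that these standard ideas prove Theorem 2 directly.

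## V. Proof of Theorem 2

If $p=0$, both sides of (5) vanish, so let $p>0$. Fix $\alpha>0$ and let $Y=\alpha_0X+Z_\alpha$. Take $G\sim\mathrm{Geom}(\beta)$ independent of $(X,Z_1,\dots,Z_K)$, and define

$$V=\begin{cases}0,& Y=0,\\ 1+G,& Y>0.\end{cases} \tag{8}$$

Given $X=1$, we have $Y\ge\alpha_0>0$, and so $V=1+G$.

Given $X=0$, we have $Y=0$ exactly when $Z_1=\dots=Z_K=0$. Hence $\Pr(V=0\mid X=0)=\beta=\Pr(G=0)$, and for $i\ge1$,

$$\Pr(V=i\mid X=0)=(1-\beta)\Pr(G=i-1)=\Pr(G=i).$$

Thus $(X,V)$ and $(X,X+G)$ have the same joint distribution. By (4),

$$I(X;X+G)=I(X;V)\le I(X;Y).$$

Since $\alpha>0$ was arbitrary, (5) follows. $\blacksquare$

## VI. Evaluating and Sharpening the Bound

*Proof of Corollary 3:* The bit $B$ is the indicator of $Y>0$, so (8) reads $V=B(1+G)$. Applying (4) with $B$ in place of $Y$ gives $I(X;V)\le I(X;B)$. The reverse inequality holds because $B$ is also the indicator of $V>0$. Therefore $I(X;X+G)=I(X;V)=I(X;B)$.

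If $B=0$, then $X=0$. Moreover, $\Pr(B=1)=r$ and $\Pr(X=1\mid B=1)=p/r$. Hence $H(X\mid B)=rH(p/r)$. $\blacksquare$

*Proof of Proposition 4:* Define a function $T$ of $Y$ by setting $T=0$ if $Y=0$, $T=1$ if $Y=\sum_{i=0}^K\alpha_i$, and $T=*$ otherwise. The weights are positive, so $T=0$ means that all $K+1$ alleles are $0$, and $T=1$ means that all are $1$. In both cases $X$ is determined. The remaining case has $\Pr(T=*)=s>0$ and $\Pr(X=1,T=*)=p-p^{K+1}$. Consequently,

$$I(X;Y)\ge I(X;T)=H(p)-s\,H\!\left(\frac{p-p^{K+1}}{s}\right).$$

Since $B$ is a function of $T$, the chain rule gives $I(X;T)=I(X;B)+I(X;T\mid B)$. Given $B=1$, the events $X=0$ and $T=1$ each have positive probability but cannot occur together. So $X$ and $T$ are conditionally dependent, and $I(X;T\mid B)>0$. Corollary 3 now gives the strict inequality in (7). $\blacksquare$

## VII. Discussion

### A. Assumptions on the Noise

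Section V uses only two facts about the channel:

$$\Pr(Y>0\mid X=1)=1,\qquad \Pr(Y=0\mid X=0)=\beta.$$

It therefore applies to $Y=\alpha_0X+Q$ for any nonconstant Bernoulli variable $X$, any $\alpha_0>0$, and any nonnegative noise $Q$, provided that $\beta$ is redefined as $\Pr(Q=0\mid X=0)$ and is positive. The noise need not be discrete or independent of $X$. For example, the pool may contain Alice's relatives, or people from populations with different allele frequencies.

The noise $Q=\alpha_0G$ gives equality, so it is an exact minimizer of the relaxation in [1]. As in [1], we assume that $Y$ is observed without sequencing error.

### B. Assumptions on the Privacy Metric

The simulation (8) does not involve mutual information. The comparison in Theorem 2 thus holds for every leakage measure that depends only on the joint distribution of the secret and the observation, and that cannot increase under randomized processing of the observation. One example is the laboratory's best probability of guessing $X$.

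### C. Concluding Remarks

Geometric noise appears in this problem because it reveals whether the output is zero and nothing further about $X$. For $p>0$, Corollary 3 and the chain rule give the exact slack in the bound:

$$I(X;Y)-I(X;X+G)=r\,I(X;Y\mid B=1).$$

Solving (3) therefore amounts to making the posterior of $X$ vary as little as possible, in this sense, across the nonzero outputs. We do not determine the optimal weights for intermediate values of $p$.

## Appendix: Auxiliary Lemmas

The next two lemmas prove Theorem 1. Both follow the strategy of [1]. In the first, one entropy estimate, uniform in $\alpha$, replaces the term-by-term asymptotics used there. In the second, a direct computation replaces an induction on $K$.

**Lemma 5.** *For each $K\ge1$ there is a $p^*>0$ such that the uniform scheme attains (3) for all $p<p^*$.*

*Proof:* All schemes tie at $p=0$, so let $p>0$. Fix $\alpha>0$, and let $m$ be the number of indices $i\in\{0,\dots,K\}$ with $\alpha_i=\alpha_0$. Let $E$ be the indicator that at least two of $X,Z_1,\dots,Z_K$ equal $1$. The probability $\delta=\Pr(E=1)$ does not depend on $\alpha$, and $\delta\le\binom{K+1}{2}p^2$ by the union bound.

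If $E=0$ and $Y\ne\alpha_0$, then $X=0$. The event $\{E=0,\,Y=\alpha_0\}$ consists of $m$ outcomes, each of probability $p\beta$, and exactly one of them has $X=1$. Hence

$$H(X\mid Y,E)=p\beta\,\varphi(m)+\delta\,H(X\mid Y,E=1),$$

where $\varphi(m)=mH(1/m)=m\log m-(m-1)\log(m-1)$. Since $H(X\mid Y,E)\le H(X\mid Y)\le H(X\mid Y,E)+H(E)$, we obtain

$$p\beta\,\varphi(m)\ \le\ H(X\mid Y)\ \le\ p\beta\,\varphi(m)+\delta+H(\delta). \tag{9}$$

The function $\varphi$ is strictly increasing, because $x\log x$ is strictly convex. Multiples of the uniform scheme have $m=K+1$, and all other schemes have $m\le K$. By (9), the value of $H(X\mid Y)$ under the uniform scheme minus its value under any scheme with $m\le K$ is at least

$$p(1-p)^K\big(\varphi(K+1)-\varphi(K)\big)-\delta-H(\delta).$$

This expression does not involve $\alpha$. For fixed $K$ and $p\to0$, its first term is asymptotic to a positive multiple of $p$, while $\delta+H(\delta)=O(p^2\log(1/p))$. It is therefore positive for all sufficiently small $p>0$. For these $p$, the uniform scheme minimizes $I(X;Y)=H(p)-H(X\mid Y)$. $\blacksquare$

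**Lemma 6.** *For $K\ge1$ and $p=0.5$, the value of (3) is $2^{-K}$, and the binary scheme attains it.*

*Proof:* Here $s=1-2^{-K}$ and $p-p^{K+1}=s/2$, so Proposition 4 gives $I(X;Y)\ge2^{-K}$ for every $\alpha>0$.

Under the binary scheme, $Z_\alpha$ is uniform on $\{0,\dots,2^K-1\}$. The outputs $0$ and $2^K$ determine $X$ and have total probability $2^{-K}$. Given any other output, $X$ is uniform. Thus $H(X\mid Y)=1-2^{-K}$ and $I(X;Y)=2^{-K}$. $\blacksquare$
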